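# The Average Case of Self-Adjusting Packet Classification: From π to 4

Claude

*Autonomous unpublished manuscript*

## Abstract

A list-based packet classifier may reorder its rules, provided that every rule stays behind the rules it depends on. The algorithm Move-Recursively-Forward (MRF) extends Move-To-Front to such lists and has the same competitive ratio of 4. We ask how the dependency graph affects MRF when requests are independent and identically distributed. We compare its long-run cost, with paid exchanges, to that of the best static feasible list. Without dependencies, the worst ratio is known to be $\pi$.

Suppose that every node has at most $m$ ancestors, counting itself. For series-parallel dependencies, which include trees and longest-prefix tables, the supremum of the ratio is exactly the partial Wallis product
$$\pi\prod_{j=1}^{m-1}\frac{(2j+1)^2}{2j\,(2j+2)}\;=\;4-\frac1m+O\!\left(\frac1{m^2}\right).$$
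For arbitrary acyclic dependencies, it is $4-\Theta(1/m^2)$. The bound $\pi$ therefore fails as soon as each rule may depend on one other rule. It does hold, on every dependency graph, if no rule is more popular than a rule it depends on.

## 1 Introduction

A simple way to classify a packet is to scan a list of rules until one matches. The scan is short if the popular rules are near the head, so it pays to let the list adapt to the traffic. Not every order is correct, however: of two overlapping rules, the one with higher priority must come first.

Pacut et al. [1] modeled this task as list access with precedence constraints and proposed the algorithm Move-Recursively-Forward. They proved it 4-competitive for every dependency graph, which is the guarantee of Move-To-Front [2] when exchanges are paid. Their worst-case bound does not distinguish one dependency graph from another.

Under independent requests, Move-To-Front does better. Its long-run cost is at most $\pi$ times that of the best static list [3], and this constant is tight [4]. The paper [1] ends by suggesting that MRF may enjoy the same improvement. We study a finer question: *which feature of the dependency graph determines the average-case ratio, and what is the ratio as a function of it?*

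The classic analysis treats each pair of nodes separately, since their order under Move-To-Front depends only on which was requested last. Under MRF, the order of two nodes can depend on requests to any other node. We therefore work with the whole stationary list and describe it by random *ages*. Roughly, a node behind a chain of ancestors needs several requests to get past another node, and its age is a sum of several waiting times. Such a sum is more concentrated than a single waiting time. Random traffic then begins to resemble cyclic traffic, the bad case for Move-To-Front.

### 1.1 Contributions

All ratios below compare the stationary cost of MRF under i.i.d. requests, exchanges included, with the best static feasible list. The *ancestor number* $m$ is the largest number of ancestors of a node, counting the node itself. Define
$$\omega_m=\frac{4\,\Gamma(m+\frac12)^2}{m\,\Gamma(m)^2}=\pi\prod_{j=1}^{m-1}\frac{(2j+1)^2}{2j\,(2j+2)}.$$
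The sequence starts with $\pi$, $\;9\pi/8\approx3.53$, $\;75\pi/64\approx3.68$, and increases to 4.

**Exact ratio for series-parallel dependencies.** If the dependencies are series-parallel with ancestor number at most $m$, the ratio is at most $\omega_m$. The same bound holds for any dependency graph whose connected components have at most $m$ nodes (Theorem 9). Conversely, disjoint copies of *any* graph with ancestor number $m$ force a supremum of at least $\omega_m$ (Theorem 11). This answers the suggestion of [1] in the negative.

**General dependencies.** Over all acyclic graphs with ancestor number at most $m$, where $m\ge2$, the supremum of the ratio lies between $4-\frac{72}{m(m-1)}$ and $4-\frac1{13m^2}$ (Theorems 12 and 13). A bounded ancestor number thus keeps the ratio away from 4, however long the list is. For large $m$, general graphs are strictly worse than series-parallel ones.

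**Traffic that agrees with the dependencies.** If no node is more popular than any of its ancestors, then MRF costs no more than Move-To-Front does on the unconstrained list, and the ratio is at most $\pi$ (Theorem 15).

### 1.2 Related Work

**Average-case analysis of list access.** The i.i.d. model goes back to McCabe [5]. The closest result to ours is that of Chung, Hajela and Seymour [3]. Using Hilbert's inequality, they bounded the access cost of Move-To-Front by $\pi/2$ times the optimum, which becomes $\pi$ when exchanges are paid. This is the case $m=1$ of Theorem 9. Gonnet, Munro and Suwanda [4] found the tight distribution $p_i\propto i^{-2}$, which we reuse in Lemma 10. More recently, Coester [6] showed that Transpose has stationary access cost at most $\mathrm{OPT}+1$, and Mizgerd [7] showed that it reaches $\mathrm{OPT}+O(1)$ in polynomial time. These results concern lists without dependencies. Section 6 shows that one dependency suffices to break Transpose.

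**Lists with dependencies.** The guarantees of [1] and of its randomized extension [8] are for adversarial requests. We know of no earlier average-case bound for MRF other than the factor 4 that follows from its competitiveness.

**Markov chains on linear extensions.** We observe that a step of MRF is an extended promotion operator in the sense of Ayyer, Klee and Schilling [9], who determined the stationary distribution of the resulting chain. Their formula is our starting point. Wang [10] recently proved $O(n\log n)$ mixing for uniform weights. Neither work compares access costs with an optimum. Our ages combine the exponential ages used for Move-To-Front by Fill and Holst [11] with Stanley's decomposition of the order polytope [12].

**Scheduling.** Finding the best static list amounts to minimizing the weighted completion time of unit jobs under precedence constraints, which is NP-hard [13]. The prefix-sum comparison in Lemma 4 resembles the factor-2 arguments for that problem [14].

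### 1.3 Organization

Section 2 defines the model and describes the stationary list. Section 3 proves the upper bound $\omega_m$. Section 4 gives the lower bounds and treats general graphs. Section 5 considers traffic that agrees with the dependencies, and Section 6 concludes.

## 2 Self-adjusting List under Random Traffic

### 2.1 Optimization Model: Independent Requests with Precedence Constraints

**The dependencies.** The dependency graph induces a partial order $P$ on $n$ nodes. We write $x\prec y$ if $x$ must be in front of $y$, and call a list *feasible* if it respects $\prec$. Let
$$A(y)=\{x:x\preceq y\},\qquad m(P)=\max_y|A(y)|.$$
A set $I$ is *closed* if $A(y)\subseteq I$ for all $y\in I$. Each $A(y)$ is closed, and so is each prefix of a feasible list.

An order is a *forest* if every $A(y)$ is a chain. It is *series-parallel* if it can be built from single nodes by disjoint unions and series compositions, where a series composition places all of one order before all of another. Forests are series-parallel. So are longest-prefix tables on one field, in which each rule follows the rules nested inside it.

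**The requests and the costs.** Each node has a weight $p_y>0$. Unless stated otherwise, the weights sum to 1. Requests are drawn independently from $p$. As in [1], an access at position $i$ costs $i$, and each transposition of neighbors costs 1.

A default action for unmatched packets need not be stored as a node, which would make $m(P)=n$. If a miss leaves the list unchanged, it costs every list the same, and our upper bounds continue to hold.

### 2.2 Algorithm Move-Recursively-Forward

After an access to $y$, MRF moves $y$ forward until it reaches the head or stands directly behind one of its ancestors. In the second case, MRF repeats the procedure with that ancestor.

Let $\tau_i$ exchange the nodes at positions $i$ and $i+1$ if they are incomparable, and do nothing otherwise. After an access at position $j$, MRF applies $\tau_{j-1},\tau_{j-2},\dots,\tau_1$ in this order. Indeed, a blocked exchange is exactly the moment at which an ancestor takes over.

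Up to reversing the list and the order, this is the extended promotion operator of [9]. Corollary 4.2 and Theorem 4.5 of [9] then give the following.

**Lemma 1 (Ayyer, Klee and Schilling).** *The Markov chain of MRF on the feasible lists is irreducible and aperiodic. The stationary probability of a list $\sigma$ is proportional to*
$$\prod_{k=1}^n\frac1{W_k(\sigma)},$$
*where $W_k(\sigma)$ is the total weight at positions $k,\dots,n$.*

### 2.3 The Average-Case Ratio

The expected access cost of a list $\sigma$ is
$$\mathrm{cost}(\sigma)=\sum_yp_y\,\mathrm{pos}_\sigma(y)=\sum_kW_k(\sigma).$$
Let $\mathrm{OPT}$ be its minimum over feasible lists. No online algorithm pays less per request in expectation. Let $\mathrm{ACC}$ be the stationary mean of $\mathrm{cost}(\sigma)$, and let $\mathrm{MRF}$ denote the stationary cost per request including transpositions. By Lemma 1, these are also the long-run averages from any initial list.

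An access at position $j$ is followed by $j-1$ attempted exchanges, of which at most $m(P)-1$ are blocked. Hence
$$2\,\mathrm{ACC}-m(P)\;\le\;\mathrm{MRF}\;\le\;2\,\mathrm{ACC}-1.\tag{1}$$

The *average-case ratio* of $P$ is
$$\rho(P)=\sup_p\frac{\mathrm{MRF}}{\mathrm{OPT}}.$$
We write $kP$ for $k$ disjoint copies of $P$, and put $\rho^*(P)=\sup_k\rho(kP)$.

It is sometimes convenient to use weights with a sum $W\ne1$. We then draw requests from $p/W$ and multiply all costs by $W$, which changes no ratio.

## 3 Average-Case Analysis of Move-Recursively-Forward

In this section we prove the upper bound $\omega_m$. Let $G_m$ be a sum of $m$ independent exponential variables of rate 1, and put
$$c_m=\frac{(\mathbb E\sqrt{G_m})^2}{m}=\frac{\Gamma(m+\frac12)^2}{m\,\Gamma(m)^2}=\frac{\omega_m}4.$$
Log-convexity of $\Gamma$ gives $\Gamma(m+1)^2\le(m+\frac12)\,\Gamma(m+\frac12)^2$, and therefore
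$$c_m\ge\frac m{m+1/2}\ge1-\frac1{2m}.\tag{2}$$

**Analysis overview.** We write $\mathrm{ACC}$ as the expected squared norm of a random function, and split it into a squared mean and a variance. The constant $c_m$ comes from the mean. The variance is paid for by a surplus in the comparison with $\mathrm{OPT}$, so the final bound has no additive term.

### 3.1 Preliminaries and Notation

Lemmas 2–4 hold for every partial order.

**Ages.** The *age vector* $T=(T_y)_{y\in P}$ has density proportional to $\exp(-\sum_yp_yt_y)$ on the cone
$$\mathcal C_P=\{t\in(0,\infty)^P:\ t_x<t_y\text{ whenever }x\prec y\}.$$
We put $\mu=\mathbb ET$ and $a_y=p_y\mu_y$.

**The profile.** For a positive vector $t$ and $u>0$, let
$$F_t(u)=\sum_yp_y\mathbf 1[t_y>u],\qquad Q(t)=\|F_t\|^2=\sum_{x,y}p_xp_y\min(t_x,t_y),$$
where the norm is that of $L^2(0,\infty)$. The function $Q$ is concave, and $Q(ct)=c\,Q(t)$ for $c>0$.

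**Lemma 2.** *For any positive weights, $\mathrm{ACC}=\mathbb E\,Q(T)$, and $\sum_yp_yT_y$ is distributed as $G_n$.*

*Proof.* Up to a null set, $\mathcal C_P$ splits into one region for each feasible list $\sigma$, consisting of the vectors that increase along $\sigma$. On this region, use as coordinates the smallest age $g_1$ and the successive gaps $g_2,\dots,g_n$. The Jacobian is 1, and
$$\sum_yp_yt_y=\sum_kW_k(\sigma)\,g_k,\qquad Q(t)=\sum_kW_k(\sigma)^2g_k.$$
By the first identity, the region has probability proportional to $\prod_k1/W_k(\sigma)$. Sorting by age thus produces the stationary list of Lemma 1. Moreover, given $\sigma$, the variables $W_kg_k$ are independent exponentials of rate 1, which proves the second claim. The second identity now gives $\mathbb E[Q(T)\mid\sigma]=\sum_kW_k(\sigma)=\mathrm{cost}(\sigma)$. ∎

**Shrinking a closed set.** We can make a closed set younger at a price that depends only on its size.

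**Lemma 3.** *Let $I$ be closed, let $\lambda>0$, and let $T'$ be obtained from $T$ by multiplying the coordinates in $I$ by $e^{-\lambda}$. Then:*

1. *$\mathbb Ef(T)\ge e^{-\lambda|I|}\,\mathbb Ef(T')$ for every measurable $f\ge0$;*
2. *$\sum_{x\in I}a_x\le|I|$.*

*Proof.* The map $t\mapsto t'$ is linear with determinant $e^{-\lambda|I|}$. It sends $\mathcal C_P$ into itself because $I$ is closed. Restricting the integral for $\mathbb Ef(T)$ to its image and changing variables gives
$$\mathbb Ef(T)\ge e^{-\lambda|I|}\;\mathbb E\Big[f(T')\exp\Big((1-e^{-\lambda})\sum_{x\in I}p_xT_x\Big)\Big].$$
The exponential is at least 1, which proves the first claim. For $f=1$, Jensen's inequality gives $(1-e^{-\lambda})\sum_{x\in I}a_x\le\lambda|I|$. Divide by $\lambda$ and let $\lambda\to0$. ∎

**Comparison with the optimum.** Number the nodes $1,\dots,n$ along an optimal list, and define the linear function
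$$\Lambda(t)=\sum_yp_y^2t_y+2\sum_{x<y}p_xp_yt_x.$$
Since $\min(t_x,t_y)=t_x-(t_x-t_y)^+$, every positive vector $t$ satisfies
$$Q(t)=\Lambda(t)-2\sum_{x<y}p_xp_y(t_x-t_y)^+\le\Lambda(t).\tag{3}$$

**Lemma 4.** $\;\Lambda(\mu)+\sum_yp_y\max(1,a_y)\le2\,\mathrm{OPT}$.

*Proof.* Let $M_y=a_1+\dots+a_y$ and $M_0=0$. Then $\Lambda(\mu)=\sum_yp_y(M_y+M_{y-1})$. Prefixes of the optimal list are closed, so $M_y\le y$ by Lemma 3. Hence $M_y+M_{y-1}\le2y-1$, and also $M_y+M_{y-1}=2M_y-a_y\le2y-a_y$. The claim follows from $\mathrm{OPT}=\sum_yy\,p_y$. ∎

**Splitting into forests.** For the orders considered in this section, it suffices to understand the ages of a forest.

**Lemma 5.** *Suppose that $P$ is series-parallel with $m(P)\le m$, or that each connected component of $P$ has at most $m$ nodes. Then the feasible lists of $P$ can be partitioned into classes, each of which is the set of feasible lists of a forest with ancestor number at most $m$.*

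*Proof.* If the components have at most $m$ nodes, classify the lists by the order they induce on each component. Every class is then described by disjoint chains of at most $m$ nodes.

For series-parallel $P$, we obtain forests of ancestor number at most $m(P)$ by induction. A single node is a forest. For a disjoint union, take all unions of a forest for the first part and a forest for the second. If $P$ places $P_1$ before $P_2$, then $m(P)=|P_1|+m(P_2)$. In this case, take every feasible list of $P_1$, viewed as a chain, and place it before every forest for $P_2$. ∎

### 3.2 How Do Ancestors Change the Ages?

Throughout this subsection, $P$ is a forest with $m(P)\le m$. Let $D_x=\sum_{y\succeq x}p_y$. Let $g_x$ be the age of $x$ minus the age of its last strict ancestor, with $g_x=T_x$ if there is none. Then
$$T_y=\sum_{x\preceq y}g_x,\qquad\sum_yp_yT_y=\sum_xD_xg_x.$$
In these coordinates the cone is the positive orthant. The $g_x$ are therefore independent exponentials with rates $D_x$, and
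$$a_y=\sum_{x\preceq y}\frac{p_y}{D_x}.\tag{4}$$

**Theorem 6.** *Let $\psi(a)=a-a^2/(2m)$. For a forest with ancestor number at most $m$,*
$$\mathbb E\,Q(T)\le c_m\,Q(\mu)+\sum_yp_y\,\psi(a_y).$$

To prove this, we write
$$\mathbb E\,Q(T)=\|\mathbb EF_T\|^2+\int_0^\infty\operatorname{Var}F_T(u)\,du$$
and bound the two terms separately. The first bound adapts the usual proof of Hilbert's inequality by scaling and Minkowski's inequality.

**Lemma 7.** $\;\|\mathbb EF_T\|^2\le c_m\,Q(\mu)$.

*Proof.* The function $\mathbb EF_T$ depends only on the marginal laws of the ages, so we may couple them as we wish. Take independent exponentials $\xi_1,\dots,\xi_m$ of rate 1, one for each level of the forest, and put
$$\widetilde T_y=\sum_{x\preceq y}\frac{\xi_{|A(x)|}}{D_x}.$$
The ancestors of $y$ lie on distinct levels, so $\widetilde T_y$ has the law of $T_y$.

The sum $G=\xi_1+\dots+\xi_m$ is independent of the vector $(\xi_i/G)_i$. Hence $\widetilde T=GB$ for a random vector $B$ that is independent of $G$, and $\mathbb EB=\mu/m$. Minkowski's inequality, followed by Jensen's inequality for the concave function $\sqrt Q$, gives
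$$\|\mathbb EF_T\|\le\mathbb E\|F_{\widetilde T}\|=\mathbb E\sqrt G\cdot\mathbb E\sqrt{Q(B)}\le\mathbb E\sqrt G\cdot\sqrt{Q(\mu)/m}.$$
Squaring proves the lemma. ∎

**Lemma 8.** $\;\int_0^\infty\operatorname{Var}F_T(u)\,du\le\sum_yp_y\,\psi(a_y)$.

*Proof.* Reveal the variables $g_x$ one at a time along a feasible list. Let $\Delta_x(u)$ be the change in the conditional expectation of $F_T(u)$ when $g_x$ is revealed. Martingale differences are orthogonal, so the integral in the lemma equals $\sum_xV_x$, where
$$V_x=\int_0^\infty\mathbb E\,\Delta_x(u)^2\,du.$$
Fix $x$. For $y\succeq x$, let $S_y=\sum_{x\preceq z\preceq y}g_z$, and let $f_y$ be the density of $S_y$.

*First, we compute $V_x$.* Only the terms of $F_T$ with $y\succeq x$ depend on $g_x$. When $g_x$ is revealed, the value $s=T_x-g_x$ is known, and no $g_z$ with $z\succ x$ is known. Define the measure $\nu=\sum_{y\succeq x}p_y\,\mathrm{Law}(S_y-g_x)$. Then $\Delta_x(s+v)$ equals
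$$\int\mathbf 1[r+g_x>v]\,\nu(dr)$$
minus its mean over $g_x$, and it vanishes for $v\le0$.

Write $D=D_x$, so that $f_x(v)=De^{-Dv}\mathbf 1[v>0]$. For $r\le r'$,
$$
\begin{aligned}
\int\operatorname{Cov}\big(\mathbf 1[r+g_x>v],\,\mathbf 1[r'+g_x>v]\big)\,dv
&=\int_{r'}^\infty e^{-D(v-r)}\big(1-e^{-D(v-r')}\big)\,dv\\
&=\frac{e^{-D(r'-r)}}{2D}
=\frac1{D^2}\int f_x(v-r)f_x(v-r')\,dv.
\end{aligned}
$$
Both ends of this identity are symmetric in $r$ and $r'$. We integrate it against $\nu(dr)\,\nu(dr')$ and use $\nu*f_x=\sum_{y\succeq x}p_yf_y$ to obtain
$$V_x=\frac1{D_x^2}\int_0^\infty\Big(\sum_{y\succeq x}p_yf_y(v)\Big)^2dv.\tag{5}$$

*Next, we bound this integral.* Let $v>0$. Since $g_z$ is exponential and independent of $S_z-g_z$, we have $f_z(v)=D_z\Pr[S_z-g_z\le v<S_z]$. The intervals $[S_z-g_z,S_z)$ with $x\preceq z\preceq y$ partition $[0,S_y)$. Expanding $D_z=\sum_{y\succeq z}p_y$ therefore gives
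$$\sum_{z\succeq x}f_z(v)=\sum_{y\succeq x}p_y\Pr[S_y>v].$$
By the Cauchy–Schwarz inequality, with all sums over nodes $\succeq x$,
$$\Big(\sum_yp_yf_y(v)\Big)^2\le\Big(\sum_yp_y^2f_y(v)\Big)\Big(\sum_zp_z\Pr[S_z>v]\Big).$$
The integral $\int f_y(v)\Pr[S_z>v]\,dv$ is at most 1, and it equals $1/2$ for $z=y$. Hence (5) yields
$$V_x\le\frac1{D_x^2}\sum_{y\succeq x}p_y^2\Big(D_x-\frac{p_y}2\Big).$$

*Finally, we sum over $x$.* This gives
$$\sum_xV_x\le\sum_yp_y\sum_{x\preceq y}\left(\frac{p_y}{D_x}-\frac12\Big(\frac{p_y}{D_x}\Big)^2\right).$$
The inner sum has at most $m$ terms. By (4) and Cauchy–Schwarz, it is at most $a_y-a_y^2/(2m)$. ∎

Lemmas 7 and 8 together prove Theorem 6.

### 3.3 Bounding the Average-Case Ratio

**Theorem 9.** *Suppose that $P$ is series-parallel with $m(P)\le m$, or that each connected component of $P$ has at most $m$ nodes. Then $\mathrm{ACC}\le\frac12\omega_m\,\mathrm{OPT}$ for every $p$, and hence $\rho(P)\le\omega_m$.*

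*Proof.* By Lemma 5, the cone $\mathcal C_P$ is partitioned, up to a null set, into cones $\mathcal C_H$ of forests $H$ with $m(H)\le m$. Conditioned on $T\in\mathcal C_H$, the vector $T$ is the age vector of $H$. Let $\mu^H$ be its conditional mean. Theorem 6 and (3) give
$$\mathbb E[Q(T)\mid T\in\mathcal C_H]\le c_m\Lambda(\mu^H)+\sum_yp_y\,\psi(p_y\mu^H_y).$$
Here $\Lambda$ is defined by the optimal list of $P$, and is the same for all $H$. We average over $H$. Since $\Lambda$ is linear and $\psi$ is concave, Lemma 2 gives
$$\mathrm{ACC}\le c_m\Lambda(\mu)+\sum_yp_y\,\psi(a_y).$$

For $a\ge1$ we have $\psi(a)\le(1-\frac1{2m})\,a$. For $0\le a\le1$ we have $\psi(a)\le\psi(1)=1-\frac1{2m}$. By (2), $\psi(a)\le c_m\max(1,a)$ in both cases. Lemma 4 now gives $\mathrm{ACC}\le2c_m\mathrm{OPT}$, and (1) completes the proof. ∎

## 4 Average-Case Analysis for General Dependency Graphs

MRF accepts any acyclic dependency graph, which leads to the question of this section:

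> *Can general dependencies be worse than trees with the same ancestor number?*

We first show that $\omega_m$ is the exact answer for the orders of Theorem 9. We then show that for general orders the distance to 4 is of order $1/m^2$.

### 4.1 Lower Bound

Our lower bounds use many copies of one small order $H$. Given weights $q$ on $H$, choose a node $Y$ with probability proportional to $q$, independently of the ages. Let $Z=T_Y$ and define
$$\kappa(H,q)=\frac{(\mathbb E\sqrt Z)^2}{\mathbb EZ}.$$
This number is unchanged by scaling $q$, and it is close to 1 when $Z$ has small relative variance.

**Lemma 10.** *For all positive weights $q$ on $H$, we have $\rho^*(H)\ge4\,\kappa(H,q)$.*

*Proof.* Let $H$ have $s$ nodes, and scale $q$ to have sum 1. By Lemma 2, $\mathbb EZ=s$. In $kH$, give the $i$-th copy the weights $q/i^2$. Listing the copies one after another shows that
$$\mathrm{OPT}\le\sum_{i\le k}\frac{is}{i^2}\le s\,(1+\ln k).$$

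The ages of different copies are independent, and those of copy $i$ are distributed as $i^2T$. Let $Z'$ be an independent copy of $Z$. Keeping only pairs from different copies in Lemma 2 gives $\mathrm{ACC}\ge\mathbb E\,B_k(Z,Z')$, where
$$B_k(z,z')=\sum_{\substack{i,j\le k\\i\ne j}}\min\Big(\frac z{j^2},\frac{z'}{i^2}\Big).$$

Fix $z,z'>0$ and let $r=\sqrt{z'/z}$. A pair with $i<rj$ contributes $z/j^2$. For each $j\le k/\max(1,r)$ there are at least $rj-2$ such pairs. Together they contribute at least $\sqrt{zz'}\ln k-O(1)$, where the constant depends on $z$ and $z'$. By symmetry, so do the pairs with $i>rj$. Fatou's lemma gives
$$\liminf_{k\to\infty}\frac{\mathrm{ACC}}{\ln k}\ge2\,\mathbb E\sqrt{ZZ'}=2\,(\mathbb E\sqrt Z)^2.$$
The total weight is less than 2, so (1) gives $\mathrm{MRF}\ge2\,\mathrm{ACC}-2s$. The claim follows by letting $k\to\infty$. ∎

**Theorem 11.** *Every order $H$ satisfies $\rho^*(H)\ge\omega_{m(H)}$. If $H$ is series-parallel, equality holds.*

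*Proof.* Let $m=m(H)$, choose $y$ with $|A(y)|=m$, and let $H'$ be the order induced on $A(y)$. Take weights $q$ on $H'$ with sum 1. The node $y$ is always the oldest, so $T_y\ge\sum_xq_xT_x$. By Lemma 2, the right side is distributed as $G_m$. Thus $\mathbb E\sqrt Z\ge q_y\,\mathbb E\sqrt{G_m}$ and $\mathbb EZ=m$, which gives $\kappa(H',q)\ge q_y^2c_m$. Letting $q_y\to1$ in Lemma 10 yields $\rho^*(H')\ge\omega_m$.

Since $kH'$ is closed in $kH$, it remains to check that $\rho(P)\ge\rho(I)$ for every nonempty closed subset $I$ of an order $P$. Fix weights on $I$, give the other $r$ nodes weight $\varepsilon$, and let $\varepsilon\to0$. For a list that starts with an ordering $\sigma$ of $I$, the product in Lemma 1 is $(1+o(1))\,\varepsilon^{-r}/r!$ times the product for $\sigma$. For any other list it is $O(\varepsilon^{1-r})$. In the limit, the stationary list of $P$ therefore starts with a stationary list of $I$. So the cost of MRF tends to its cost on $I$, while the optimum exceeds that of $I$ by $O(\varepsilon)$.

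For series-parallel $H$, Theorem 9 applied to $kH$ gives the matching upper bound. ∎

For example, disjoint two-node chains already have supremum $9\pi/8>\pi$. To go beyond $\omega_m$, we let popular nodes share their ancestors, which pulls their ages together.

**Theorem 12.** *For every $m\ge2$ there is an order $H$ with $m(H)=m$ and no chain of three nodes such that*
$$\rho^*(H)\ge4-\frac{72}{m(m-1)}.$$

*Proof.* Take nodes $v_1,\dots,v_m$. For each pair $i<j$, add a node $e_{ij}$ with $e_{ij}\prec v_i$ and $e_{ij}\prec v_j$. Then $m(H)=m$, and there are $s=m(m+1)/2$ nodes. Give each $v_i$ weight 1 and each $e_{ij}$ weight $\varepsilon$.

The age density remains integrable at $\varepsilon=0$, with all moments finite. Integrating out the nodes $e_{ij}$ shows that the ages $X_1,\dots,X_m$ of the $v_i$ then have density
$$f(x)\propto e^{-\sum_ix_i}\prod_{i<j}\min(x_i,x_j),\qquad x\in(0,\infty)^m.$$
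By dominated convergence, $\kappa$ tends to $(\mathbb E\sqrt{X_1})^2/\mathbb EX_1$ as $\varepsilon\to0$. We show that $X_1$ is concentrated.

The product in $f$ is homogeneous of degree $s-m$, so $\sum_iX_i$ is distributed as $G_s$. By symmetry, $\theta:=\mathbb EX_1=(m+1)/2$, and the average $\bar X$ has variance $s/m^2=\theta/m$.

Let $d=\mathbb E|X_1-X_2|$ and $N(x)=|\{j:x_j>x_1\}|$. Almost everywhere, $\partial_1\ln f=N(x)/x_1-1$. The integral of $\partial_1(x_1^2f)$ vanishes, and so
$$\mathbb EX_1^2=2\theta+\mathbb E[X_1N(X)]=2\theta+\frac{m-1}2\,\mathbb E\min(X_1,X_2)=2\theta+\frac{m-1}2\Big(\theta-\frac d2\Big).$$
Since $(m-1)/2=\theta-1$, this says that $\operatorname{Var}X_1=\theta-(m-1)d/4$. A variance is nonnegative, so
$$d\le\frac{4\theta}{m-1}.$$

We now use two standard facts. A nonzero linear functional of a vector with log-concave density has a log-concave density [15]. A nonnegative variable $U$ with log-concave density satisfies $\mathbb EU^2\le2(\mathbb EU)^2$ [16]. The density $f$ is log-concave and $X_1-X_2$ is symmetric, so $|X_1-X_2|$ has a log-concave density. Hence $\mathbb E(X_1-X_2)^2\le2d^2$. By exchangeability,
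$$\operatorname{Var}X_1=\operatorname{Var}\bar X+\frac{m-1}{2m}\,\mathbb E(X_1-X_2)^2\le\frac\theta m+\frac{16\,\theta^2}{m(m-1)}\le\frac{18\,\theta^2}{m(m-1)}.$$

Finally, $\operatorname{Var}\sqrt{X_1}\le\mathbb E(\sqrt{X_1}-\sqrt\theta)^2\le\operatorname{Var}(X_1)/\theta$. Therefore
$$\frac{(\mathbb E\sqrt{X_1})^2}{\theta}=1-\frac{\operatorname{Var}\sqrt{X_1}}\theta\ge1-\frac{18}{m(m-1)},$$
and Lemma 10 completes the proof. ∎

As $\omega_m=4-1/m+O(1/m^2)$, the bound of Theorem 9 fails for general orders when $m$ is large.

### 4.2 Upper Bound

The construction above has the right order of magnitude. Two incomparable nodes of nearly equal age can appear in either order, and such pairs create enough slack in (3).

**Theorem 13.** *Every order $P$ with $m(P)\le m$ satisfies $\rho(P)\le4-\dfrac1{13m^2}$.*

*Proof.* If $m\le2$, then $P$ is a forest and Theorem 9 suffices. Let $m\ge3$ and $\delta=1/m$. Let $b_y$ be the age $T_y$ rounded down to an integer power of $e^\delta$, and define the symmetric quantity
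$$K_{xy}=b_x\,\mathbf 1[b_x=b_y].$$

*First, pairs of equal rounded age carry a share of the cost.* Let $w_i$ be the total weight of the nodes with $b_y=e^{i\delta}$, and let $u_i=w_ie^{i\delta/2}$. Using $u_iu_j\le(u_i^2+u_j^2)/2$ and $\sum_{\ell\in\mathbb Z}e^{-\delta|\ell|/2}=\coth(\delta/4)$, we get
$$Q(T)\le e^\delta Q(b)=e^\delta\sum_{i,j}u_iu_je^{-\delta|i-j|/2}\le e^\delta\coth(\delta/4)\sum_iu_i^2.$$
Since $\sum_iu_i^2=\sum_{x,y}p_xp_yK_{xy}$, taking expectations gives
$$\sum_{x,y}p_xp_y\,\mathbb EK_{xy}\ge e^{-\delta}\tanh(\delta/4)\cdot\mathrm{ACC}.\tag{6}$$

*Second, comparable pairs contribute little.* We have $K_{xy}\le T_x$. By Lemma 3, the pairs that are comparable or equal contribute at most
$$2\sum_yp_y\sum_{x\in A(y)}a_x\le2m\tag{7}$$
to the left side of (6).

*Third, incomparable pairs create slack.* Let $x$ and $y$ be incomparable. Apply Lemma 3 with $\lambda=2\delta$ and $I=A(y)$, which does not contain $x$. If $b_x=b_y$, then $T_x\ge b_x$ and $e^{-2\delta}T_y\le e^{-\delta}b_x$. Hence, with $\eta=e^{-2}(1-e^{-\delta})$,
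$$\mathbb E(T_x-T_y)^+\ge e^{-2}\,\mathbb E(T_x-e^{-2\delta}T_y)^+\ge\eta\,\mathbb EK_{xy}.\tag{8}$$

Lemma 4 gives $\Lambda(\mu)\le2\,\mathrm{OPT}-1$. Taking expectations in (3) and applying (6)–(8), we obtain
$$\mathrm{ACC}\le2\,\mathrm{OPT}-1-\eta\big(e^{-\delta}\tanh(\delta/4)\cdot\mathrm{ACC}-2m\big).$$
Since $2m\eta\le2e^{-2}<1$, it follows that $(1+\gamma)\,\mathrm{ACC}\le2\,\mathrm{OPT}$ for $\gamma=\eta\,e^{-\delta}\tanh(\delta/4)$.

For $\delta\le1/3$, concavity gives $1-e^{-\delta}\ge0.85\,\delta$ and $\tanh(\delta/4)\ge0.249\,\delta$. Also $e^{-\delta}\ge0.716$ and $e^{-2}\ge0.135$. Thus $\gamma\ge1/(50m^2)$, and by (1),
$$\rho(P)\le\frac4{1+\gamma}\le4-\frac4{50m^2+1}\le4-\frac1{13m^2}.\qquad∎$$

Theorems 11 and 13, together with $\pi=\omega_1<\omega_2<\dots\to4$, give a classification.

**Corollary 14.** *Consider a nonempty family of orders that is closed under disjoint unions. The supremum of $\rho$ over the family equals $\pi$ if and only if no member has a dependency. It is less than 4 if the ancestor numbers are bounded, and it equals 4 otherwise.*

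## 5 Handling Traffic That Agrees with the Dependencies

In our lower bounds, popular nodes wait behind unpopular ancestors. We now show that the ratio cannot exceed $\pi$ without such a conflict.

**Theorem 15.** *Let $P$ be any order, and suppose that $p_x\ge p_y$ whenever $x\prec y$. Then the stationary cost of MRF is at most that of Move-To-Front on the same weights without dependencies. In particular, $\mathrm{MRF}\le\pi\cdot\mathrm{OPT}$.*

*Proof.* Number the nodes by nonincreasing weight, breaking ties along a feasible list. The resulting list is feasible and is optimal even without constraints. So the dependencies do not change $\mathrm{OPT}$.

Allow an arbitrary total weight $W$. For a set $U$ of nodes, let $C(U)$ be the stationary access cost of Move-To-Front on $U$. Without dependencies the ages are independent exponentials, and Lemma 2 gives the classic formula
$$C(U)=\sum_{y\in U}p_y+\sum_{\substack{x,y\in U\\x\ne y}}\frac{p_xp_y}{p_x+p_y}.$$
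This expression is symmetric and increasing in the weights. Hence $C(P-x)$ is nondecreasing in the index $x$.

We prove $\mathrm{ACC}(P)\le C(P)$ by induction on $n$, the case $n=1$ being clear. Let $h_x$ be the stationary probability that $x$ is at the head. By Lemma 1, given the head $x$, the rest of the list is stationary for $P-x$. Thus
$$\mathrm{ACC}(P)=W+\sum_xh_x\,\mathrm{ACC}(P-x)\le W+\sum_xh_x\,C(P-x).$$
For Move-To-Front, the same identity reads $C(P)=W+\sum_x(p_x/W)\,C(P-x)$.

After a request to $y\le j$, the head belongs to $A(y)\subseteq\{1,\dots,j\}$. Therefore $h_1+\dots+h_j\ge(p_1+\dots+p_j)/W$ for every $j$. Summation by parts gives
$$\sum_xh_x\,C(P-x)\le\sum_x\frac{p_x}W\,C(P-x),$$
which completes the induction.

For $W=1$, inequality (1) gives $\mathrm{MRF}\le2C(P)-1$, and the right side is exactly the cost of Move-To-Front. The last claim follows from Theorem 9 with $m=1$. ∎

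## 6 Conclusions and Future Directions

Under independent requests, the ancestor number governs how far MRF can be from the best static list. The supremum of the ratio is the Wallis product $\omega_m$ for series-parallel dependencies, and $4-\Theta(1/m^2)$ in general. Our lower bounds are approached as the list grows, and we make no claim about typical rule tables.

For general graphs, we determined the supremum exactly only for $m\le2$, where every order is a forest. We do not know the smallest $m$ at which it exceeds $\omega_m$, or the best constant in front of $1/m^2$.

It would also be useful to find a simple memoryless rule that is nearly optimal under dependencies. Transpose with infeasible exchanges skipped is not such a rule. By detailed balance, its stationary law is proportional to $\prod_yp_y^{-\mathrm{pos}(y)}$ on the feasible lists. Take a single dependency $a\prec b$, with weight $\varepsilon$ on $a$, weight 1 on $b$, and weight $1/n^2$ on every other node. As $\varepsilon\to0$, the nodes $a$ and $b$ occupy the last two positions with probability tending to 1. In the limit the cost is at least $n$, while the optimum is at most 3.

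## References

[1] M. Pacut, J. Vanerio, V. Addanki, A. Pourdamghani, G. Rétvári, S. Schmid. Self-adjusting packet classification. arXiv:2109.15090, 2021.

[2] D. D. Sleator, R. E. Tarjan. Amortized efficiency of list update and paging rules. *Commun. ACM* 28, 1985.

[3] F. R. K. Chung, D. J. Hajela, P. D. Seymour. Self-organizing sequential search and Hilbert's inequalities. *J. Comput. Syst. Sci.* 36, 1988.

[4] G. H. Gonnet, J. I. Munro, H. Suwanda. Exegesis of self-organizing linear search. *SIAM J. Comput.* 10, 1981.

[5] J. McCabe. On serial files with relocatable records. *Oper. Res.* 13, 1965.

[6] C. Coester. Transposition is nearly optimal for IID list update. arXiv:2603.10244, 2026.

[7] C. Mizgerd. Transposition achieves OPT + O(1) in polynomial time for IID list update. arXiv:2609.28397, 2026.

[8] V. Addanki, M. Pacut, A. Pourdamghani, G. Rétvári, S. Schmid, J. Vanerio. Self-adjusting partially ordered lists. *IEEE INFOCOM*, 2023.

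[9] A. Ayyer, S. Klee, A. Schilling. Combinatorial Markov chains on linear extensions. *J. Algebraic Combin.* 39, 2014. arXiv:1205.7074.

[10] H. Wang. Optimal mixing of random-to-random shuffling on linear extensions. arXiv:2611.19829, 2026.

[11] J. A. Fill, L. Holst. On the distribution of search cost for the move-to-front rule. *Random Structures Algorithms* 8, 1996.

[12] R. P. Stanley. Two poset polytopes. *Discrete Comput. Geom.* 1, 1986.

[13] E. L. Lawler. Sequencing jobs to minimize total weighted completion time subject to precedence constraints. *Ann. Discrete Math.* 2, 1978.

[14] L. A. Hall, A. S. Schulz, D. B. Shmoys, J. Wein. Scheduling to minimize average completion time: off-line and on-line approximation algorithms. *Math. Oper. Res.* 22, 1997.

[15] A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34, 1973.

[16] S. Karlin, F. Proschan, R. E. Barlow. Moment inequalities of Pólya frequency functions. *Pacific J. Math.* 11, 1961.
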